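# On the Convergence of High-Profile to Maximum-Likelihood Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-profile distribution of a sample maximizes the probability of its pattern of repetitions. Orlitsky, Santhanam, Viswanathan, and Zhang showed that when a fixed number of symbols appear in fixed proportions and the sample grows, this distribution approaches the maximum-likelihood one in K-L divergence and in $\ell_1$ distance. Their argument first determines the size of the high-profile support. We prove the theorem in a few lines, with no information about the support, and for every distribution that explains the pattern at least as well as maximum likelihood does. A separate short argument recovers their support size and rate constant. It also shows that for every sample of size $n$ with $m$ distinct symbols, the $\ell_1$ distance between the two sorted estimates is at most $2\sqrt{m/n}$.

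## 1 INTRODUCTION

When studying the species in a habitat or the words in a text, one often needs only the collection of underlying probabilities, and not the symbol to which each belongs. *Maximum likelihood* estimates this collection by the observed frequencies. The *high-profile* estimate of [Orlitsky *et al.*, 2004a], also called pattern or profile maximum likelihood, chooses the collection most likely to produce the observed repetitions.

For example, for the sample $aaab$, maximum likelihood gives $(3/4,1/4)$. Under this distribution, three equal symbols followed by a different one occur with probability
$$\left(\frac34\right)^3\frac14+\left(\frac14\right)^3\frac34=\frac{15}{128},$$
while under $(1/2,1/2)$ they occur with probability $16/128$. The two estimates therefore differ. But if $a$ appears $3r$ times and $b$ appears $r$ times, we expect the difference to vanish as $r$ grows.

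That it does, for any number of symbols and any fixed proportions, is Theorem 16 of [Orlitsky *et al.*, 2004a]. This is the convergence result announced in that paper's abstract, and it is the theorem we reprove.

The difficulty is that a pattern's probability is a sum over all ways of assigning elements of the alphabet to the $m$ observed symbols, and the alphabet may be infinite. The original proof shows that for long samples the maximizing alphabet has exactly $m$ elements, so that the sum is at most $m!$ times its largest term. This step, Corollary 7 there, rests on three earlier results:

- the maximizer is discrete (Theorem 2);
- its support is finite, by stationarity and Descartes' rule of signs (Theorem 4 and Corollary 5);
- merging its two smallest probabilities would improve it if its support were too large (Theorem 6).

We avoid counting the terms. If every symbol appears at least $\mu$ times, then the $\mu$th roots of the terms add up to at most 1, whatever the alphabet. Hence the sum is at most its largest term raised to the power $1-1/\mu$. This observation replaces all three results. Bounding a sum in this way is a standard device, familiar from comparisons between Rényi entropies. The remaining steps, namely comparing with the maximum-likelihood distribution, finding the largest term by sorting, and applying Pinsker's inequality, are those of the original proof.

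Later work has concentrated on the distance between the high-profile estimate and the source of a random sample. Consistency was announced in [Orlitsky *et al.*, 2005]. A full proof in $\ell_1$ appears in [Anevski *et al.*, 2017], using the Dvoretzky–Kiefer–Wolfowitz inequality and a bound on the number of integer partitions. Sample-complexity guarantees were obtained in [Acharya *et al.*, 2017, Hao *et al.*, 2019, Han *et al.*, 2021] by comparison with other estimators. The bounds below hold for individual samples and use no concentration inequality.

Structural properties of the estimate are studied in [Pan, 2012], and its second-order optimality conditions at uniform distributions in [Chan *et al.*, 2015]. After proving the convergence theorem, we use such conditions at an arbitrary maximizer to treat samples with rare symbols, and to recover the support size and the constant that the original proof yields along the way.

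## 2 PATTERNS AND PROFILES

The *pattern* $\bar\psi$ of a sequence $x_1\ldots x_n$ is obtained by numbering its distinct symbols in order of first appearance. It records exactly which pairs of positions hold equal symbols. We let $m$ denote the number of distinct symbols, and list their *multiplicities*, the numbers of times they appear, as
$$\mu_1\ge\mu_2\ge\dots\ge\mu_m=\mu_{\min}\ge1 .$$
This list is equivalent to the sequence's *profile*. For example, *banana* has pattern $123232$ and multiplicities $3,2,1$.

We use the rearrangement inequality in the following form. If $c_1\ge c_2\ge\cdots$, with $-\infty$ allowed, and $f$ is an injection from $[m]=\{1,\dots,m\}$ to the positive integers, then
$$\sum_{i=1}^m\mu_i c_{f(i)}\le\sum_{i=1}^m\mu_i c_i. \tag{1}$$
Indeed, $\sum_{i\le j}c_{f(i)}\le\sum_{i\le j}c_i$ for every $j\le m$. Set $\mu_{m+1}=0$ and add $\mu_j-\mu_{j+1}$ copies of the $j$th inequality, for all $j$.

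## 3 THE TWO ESTIMATES

As in [Orlitsky *et al.*, 2004a], a *distribution* is a vector $P=(p_1,p_2,\dots)$ with $p_1\ge p_2\ge\dots\ge0$ and $\sum_a p_a\le1$. A draw from $P$ equals the positive integer $a$ with probability $p_a$. With the remaining probability $q=1-\sum_a p_a$, it is uniform over the interval $(0,1)$. If $q=0$, then $P$ is *discrete*.

Let $P(\bar\psi)$ be the probability that $n$ independent draws $X_1,\dots,X_n$ have pattern $\bar\psi$. Points of the interval almost surely do not repeat. Hence, when $\mu_{\min}\ge2$,
$$P(\bar\psi)=\sum_f w(f),\qquad w(f)\stackrel{\text{def}}{=}\prod_{i=1}^m p_{f(i)}^{\mu_i}, \tag{2}$$
where $f$ ranges over all injections from $[m]$ to the positive integers.

A *high-profile distribution* $\hat P=(\hat p_1,\hat p_2,\dots)$ is any maximizer of $P(\bar\psi)$. We do not assume uniqueness, and statements about $\hat P$ apply to every maximizer. Its continuous probability is $\hat q$, and its support size is $\hat S$.

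The *maximum-likelihood distribution* is
$$P^{\bar\alpha}=(\alpha_1,\dots,\alpha_m,0,\dots),\qquad \alpha_i=\mu_i/n .$$
Its entropy and its K-L divergence from $P$ are
$$H=\sum_{i=1}^m\alpha_i\ln\frac1{\alpha_i}\le\ln m,\qquad D(P^{\bar\alpha}\|P)=\sum_{i=1}^m\alpha_i\ln\frac{\alpha_i}{p_i}.$$
Pinsker's inequality, *e.g.,* [Cover *et al.*, 1991], states that $\frac12\|Q-R\|_1^2\le D(Q\|R)$ for probability distributions $Q,R$ on a countable set. Treating $q$ as the probability of one extra element, we obtain for every $P$
$$\tfrac12\|P^{\bar\alpha}-P\|_1^2\le D(P^{\bar\alpha}\|P). \tag{3}$$

## 4 RESULTS

We first verify that $\hat P$ exists, and then prove the convergence theorem in Subsection 4.2. The last two subsections contain further results, on which that proof does not depend.

### 4.1 Existence of $\hat P$

The following theorem is from [Orlitsky *et al.*, 2004a], and we prove it for completeness. The topology is the one used in [Anevski *et al.*, 2017]. For expansions of pattern probabilities of the kind used here, see [Acharya *et al.*, 2010].

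**Theorem 1** Every pattern has a high-profile distribution.

**Proof** Under coordinatewise convergence, the distributions form a closed, hence compact, subset of $[0,1]^{\mathbb N}$. Since $p_a\le1/a$, each power sum $\sum_a p_a^r$ with $r\ge2$ converges uniformly, and so is continuous.

The indicator of $\bar\psi$ is a product of factors $\mathbf 1\{X_i=X_j\}$ and $1-\mathbf 1\{X_i=X_j\}$. Expanded, it is a signed sum of indicators that the sample is constant on each block of some partition of $[n]$. The probability of such an event is a product of power sums, one for each block of size at least 2. Thus $P(\bar\psi)$ is continuous in $P$ and attains its maximum. □

### 4.2 Convergence of $\hat P$

We now show that any distribution that does as well as $P^{\bar\alpha}$ on a pattern with large multiplicities is close to $P^{\bar\alpha}$. The distribution may have infinite support or a continuous part.

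**Theorem 2** If $\mu_{\min}\ge2$ and $P(\bar\psi)\ge P^{\bar\alpha}(\bar\psi)$, then
$$D(P^{\bar\alpha}\|P)\le\frac{H}{\mu_{\min}-1}.$$

**Proof** Write $\mu=\mu_{\min}$, $D=D(P^{\bar\alpha}\|P)$, and $W=\prod_{i=1}^m p_i^{\mu_i}=e^{-n(H+D)}$. By (1) with $c_a=\ln p_a$, every term of (2) satisfies $w(f)\le W$. Since $\mu_i/\mu\ge1$ for all $i$,
$$\sum_f w(f)^{1/\mu}\le\sum_f\prod_{i=1}^m p_{f(i)}\le\Big(\sum_a p_a\Big)^m\le1 .$$
Therefore
$$e^{-nH}=\prod_{i=1}^m\alpha_i^{\mu_i}\le P^{\bar\alpha}(\bar\psi)\le P(\bar\psi)=\sum_f w(f)^{1-1/\mu}\,w(f)^{1/\mu}\le W^{1-1/\mu}.$$
In particular $W>0$. Taking logarithms gives $(1-1/\mu)(H+D)\le H$, that is, $D\le H/(\mu-1)$. □

Theorem 16 of [Orlitsky *et al.*, 2004a] follows at once.

**Corollary 3** Fix $\alpha_1\ge\dots\ge\alpha_m>0$ with sum 1. For each $n$ such that all $\alpha_i n$ are integers, let $\hat P_n$ be any high-profile distribution for the multiplicities $\alpha_1n,\dots,\alpha_mn$. Then, as $n\to\infty$,
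$$D(P^{\bar\alpha}\|\hat P_n)\to0\qquad\text{and}\qquad\|P^{\bar\alpha}-\hat P_n\|_1\to0 .$$

**Proof** By maximality, $\hat P_n(\bar\psi)\ge P^{\bar\alpha}(\bar\psi)$. Once $\alpha_mn\ge2$, Theorem 2 and (3) give
$$\tfrac12\|P^{\bar\alpha}-\hat P_n\|_1^2\le D(P^{\bar\alpha}\|\hat P_n)\le\frac{\ln m}{\alpha_mn-1}\to0 .\qquad\square$$

The same proof allows $m$ and the proportions to vary with $n$, provided $\mu_{\min}\ge2$ and $(\ln m)/\mu_{\min}\to0$.

### 4.3 Arbitrary Profiles

Theorem 2 says little when some symbol is rare. To treat all profiles, we compare $\hat P$ with reweighted versions of itself.

From here on, the sample is drawn from $\hat P$, and $E$ denotes expectation *conditioned on its pattern being $\bar\psi$*. This is well defined because $\hat P(\bar\psi)\ge P^{\bar\alpha}(\bar\psi)>0$. For $a\ge1$, let $N_a$ be the number of draws equal to $a$, and let $N_0$ be the number of draws in the interval $(0,1)$.

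In the next lemma, the identity for the mean is the fixed-point equation of the EM algorithm, which was applied to patterns in [Orlitsky *et al.*, 2004b]. The variance bound can be viewed as an instance of the missing-information principle, *e.g.,* [Louis, 1982].

**Lemma 4** Let $(N,s)$ be either $(N_0,\hat q)$ or $(N_a,\hat p_a)$ for some $a\ge1$. Then $E\,t^N\le(1-s+st)^n$ for all $t>0$, and
$$EN=ns,\qquad E(N-ns)^2\le ns(1-s).$$

**Proof** Multiply the mass of the element or interval in question by $t$, and renormalize. This multiplies the likelihood of each sample by $t^N/(1-s+st)^n$, and hence the probability of $\bar\psi$ by $E\,t^N/(1-s+st)^n$. Sorting the new probabilities does not affect patterns, so by maximality this factor is at most 1.

The polynomial $(1-s+st)^n-E\,t^N$ is thus nonnegative for $t>0$, and it vanishes at $t=1$. Its first derivative there is zero and its second is nonnegative. This gives $EN=ns$ and $E[N(N-1)]\le n(n-1)s^2$, which together imply the variance bound. □

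**Theorem 5** For every pattern of length $n\ge1$ with $m$ distinct symbols,
$$\|P^{\bar\alpha}-\hat P\|_2^2\le\frac{1-\sum_a\hat p_a^2}{n}\qquad\text{and}\qquad\|P^{\bar\alpha}-\hat P\|_1\le2\sqrt{\frac mn}.$$

**Proof** Consider a sample with pattern $\bar\psi$. Almost surely its draws from the interval are distinct, so $\sum_i\mu_i^2=N_0+\sum_{a\ge1}N_a^2$. Also $\sum_{a\ge1}N_a\hat p_a\le\sum_i\mu_i\hat p_i$. To see this, replace the draws from the interval by distinct unused integers, which cannot decrease the left side, and apply (1). Expanding the squares, we get
$$n^2\|P^{\bar\alpha}-\hat P\|_2^2\le N_0+\sum_{a\ge1}(N_a-n\hat p_a)^2 .$$
The left side is not random. By Lemma 4, the expectation of the right side is at most
$$n\hat q+n\sum_a\hat p_a(1-\hat p_a)=n\Big(1-\sum_a\hat p_a^2\Big),$$
which proves the first bound.

The coordinates of $P^{\bar\alpha}-\hat P$ sum to $\hat q\ge0$, so its $\ell_1$ norm is at most twice the sum of its positive coordinates. There are at most $m$ of these, and the Cauchy–Schwarz inequality gives the second bound. □

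The first bound is an equality for the pattern $12\ldots n$ and the purely continuous distribution, which assigns that pattern probability 1. When $\hat P$ is uniform over $k$ elements, the bound reads $k(\sum_i\mu_i^2-n)\le n^2-n$, which is the threshold found in [Chan *et al.*, 2015].

Theorem 5 shows that the two estimates merge in $\ell_1$ whenever $m/n\to0$. This covers all discrete sources, including those with infinite support.

**Corollary 6** For *i.i.d.* samples from any fixed discrete distribution, $\|P^{\bar\alpha}-\hat P\|_1\to0$ almost surely as $n\to\infty$.

**Proof** For every $K$, the number $m$ of distinct symbols is at most $K$ plus the number of draws exceeding $K$. By the strong law of large numbers, $\limsup m/n\le\sum_{a>K}p_a$ almost surely, where $(p_1,p_2,\dots)$ is the source. Let $K\to\infty$ and apply Theorem 5. □

### 4.4 Support Size of $\hat P$

The original proof of Corollary 3 also shows that for large $n$, $\hat S=m$ and the divergence is at most $(\ln m!)/n$. Theorem 2 gives the same order $1/n$, but its constant can be larger. We recover both facts from Lemma 4. The support bound below slightly sharpens Theorem 6 of [Orlitsky *et al.*, 2004a], where the denominator is $2^{\mu_{\min}}-2$.

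**Theorem 7** If $\mu_{\min}\ge2$, then $\hat P$ is discrete and
$$m\le\hat S\le m+\frac{m-1}{2^{\mu_{\min}}-1}.$$
If in addition $2^{\mu_{\min}}>m$, then $\hat S=m$ and $D(P^{\bar\alpha}\|\hat P)\le(\ln m!)/n$.

**Proof** Write $\mu=\mu_{\min}$. No symbol of $\bar\psi$ appears only once, so $n\hat q=EN_0=0$. Since $\hat P(\bar\psi)>0$, we have $\hat S\ge m$.

Fix $a$ with $\hat p_a>0$, and let $z$ be the conditional probability that $N_a=0$. Then $z<1$, because $EN_a=n\hat p_a>0$. A nonzero $N_a$ is at least $\mu$, so $n\hat p_a\ge\mu(1-z)$. Letting $t\to0$ in Lemma 4,
$$z\le(1-\hat p_a)^n\le e^{-\mu(1-z)}\le e^{-2(1-z)}.$$
The convex function $e^{-2(1-x)}-x$ is negative at $1/4$ and zero at $1$, hence negative on $[1/4,1)$. Thus $z<1/4$, and so $z\le e^{-3\mu/4}<2^{-\mu}$.

Each element of the support therefore appears with conditional probability greater than $1-2^{-\mu}$. Exactly $m$ elements appear, so $\hat S$ is finite and $\hat S(1-2^{-\mu})<m$. Equivalently, $(\hat S-m)(2^\mu-1)<m$. The left side is an integer, hence at most $m-1$, as claimed.

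If $2^\mu>m$, it follows that $\hat S=m$. As in the original proof, the sum (2) for $\hat P$ then has $m!$ nonzero terms, each at most $e^{-n(H+D)}$, where $D=D(P^{\bar\alpha}\|\hat P)$. Hence $e^{-nH}\le\hat P(\bar\psi)\le m!\,e^{-n(H+D)}$, and $D\le(\ln m!)/n$. □

## References

[Acharya *et al.*, 2010] J. Acharya, H. Das, H. Mohimani, A. Orlitsky, and S. Pan. Exact calculation of pattern probabilities. In *IEEE International Symposium on Information Theory*, 2010.

[Acharya *et al.*, 2017] J. Acharya, H. Das, A. Orlitsky, and A.T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. In *International Conference on Machine Learning*, PMLR 70:11–21, 2017.

[Anevski *et al.*, 2017] D. Anevski, R.D. Gill, and S. Zohren. Estimating a probability mass function with unknown labels. *Annals of Statistics*, 45(6):2708–2735, 2017.

[Chan *et al.*, 2015] C.L. Chan, W. Fernandes, N. Kashyap, and M. Krishnapur. Phase transitions for the uniform distribution in the PML problem and its Bethe approximation. arXiv:1506.00753, 2015.

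[Cover *et al.*, 1991] T.M. Cover and J.A. Thomas. *Elements of Information Theory.* Wiley, 1991.

[Han *et al.*, 2021] Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. In *ACM-SIAM Symposium on Discrete Algorithms*, 2021. arXiv:2004.03166.

[Hao *et al.*, 2019] Y. Hao and A. Orlitsky. The broad optimality of profile maximum likelihood. In *Advances in Neural Information Processing Systems*, 2019. arXiv:1906.03794.

[Louis, 1982] T.A. Louis. Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 44(2):226–233, 1982.

[Orlitsky *et al.*, 2004a] A. Orlitsky, N.P. Santhanam, K. Viswanathan, and J. Zhang. On modeling profiles instead of values. In *Conference on Uncertainty in Artificial Intelligence*, 2004. arXiv:1207.4175.

[Orlitsky *et al.*, 2004b] A. Orlitsky, Sajama, N.P. Santhanam, K. Viswanathan, and J. Zhang. Algorithms for modeling distributions over large alphabets. In *IEEE International Symposium on Information Theory*, 2004.

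[Orlitsky *et al.*, 2005] A. Orlitsky, N.P. Santhanam, K. Viswanathan, and J. Zhang. Convergence of profile based estimators. In *IEEE International Symposium on Information Theory*, 2005.

[Pan, 2012] S. Pan. *On the Theory and Application of Pattern Maximum Likelihood.* PhD thesis, University of California, San Diego, 2012.
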